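# A short proof of Hölder calmness of minimal points in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Bednarczuk gives Hölder calmness of the minimal points of an upper and lower pseudo-Hölder multifunction whose reference value is convex and has a containment rate of at least power growth. We give a short proof, with the same order and constant and without the compactness assumptions. The version for dual cones with a bounded, normalized base follows as a corollary. The estimate holds on the given neighbourhood, apart from a boundary layer whose width tends to zero with the perturbation. An example shows that this restriction, absent from the original statement, cannot be dropped in general.

**Keywords:** vector optimization, minimal points, Hölder calmness, containment rate

## 1. Introduction

This note concerns the distance by which the minimal points of a set can move when the set is perturbed. Bednarczuk (2002b) bounded this distance by means of the rate of containment. The local result is Theorem 3.1 of Bednarczuk (2002a), and Theorem 5.1 of that paper is its counterpart in terms of the dual cone. For later work on the subject see Bednarczuk (2007) and Hu and Xue (2016). Our comparisons of proofs refer to Bednarczuk (2002a).

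That proof first shows, by weak compactness, recession cones and separation, that the supremum defining the containment rate is attained. It then splits the perturbed set into two parts and excludes minimal points from one of them. The dual theorem needs a second attainment result and a second pass through the argument.

We keep Bednarczuk's comparison of a perturbed minimal point with a feasible point near an unperturbed one. The attainment results and the splitting are replaced by one fact: the containment rate of a point is a supremum of distance functions, and so is 1-Lipschitz. This gives Theorem 3.1 below. A single inequality then yields the dual version, Theorem 4.1.

The tools are familiar. The distance function involved comes from Hiriart-Urruty (1979), and its link with containment is noted in Bednarczuk (2002a). Similar suprema serve as merit functions in Liu, Ng and Yang (2009); for their Lipschitz property see Han (2026), Theorem 3.1. Combining a Lipschitz estimate with a growth condition is standard in scalar optimization, see Bonnans and Shapiro (2000) and Klatte and Kummer (2022).

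The original statements need one correction concerning neighbourhoods. They assert the estimate on the whole neighbourhood $V$ appearing in the hypotheses, and this is false in general (Example 5.1). We prove it on $V$ minus a vanishing boundary layer, which gives Hölder calmness with the stated order and constant. Section 5 deals only with this point and is not used in the proofs of the theorems.

Throughout, $Y\ne\{0\}$ and $U$ are normed spaces, $B$ is the open unit ball of $Y$, and $\mathcal K\subset Y$ is a closed convex pointed cone. In particular, $0\notin\operatorname{int}\mathcal K$. For $A\subset Y$ and $\Gamma:U\rightrightarrows Y$ put
$$\operatorname{Min}A=\{y\in A\mid A\cap(y-\mathcal K)=\{y\}\},\qquad M(u)=\operatorname{Min}\Gamma(u).$$
Let $V$ be a neighbourhood of $y_0\in\Gamma(u_0)$, and let $L_1,L_2,q_1,q_2>0$. We use the following conditions, each required for all $u$ near $u_0$:

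**(H1)** $\Gamma(u)\cap V\subset\Gamma(u_0)+L_1\|u-u_0\|^{q_1}B$ (the *upper pseudo-Hölder property*, or *Hölder calmness*);

**(H2)** $\Gamma(u_0)\cap V\subset\Gamma(u)+L_2\|u-u_0\|^{q_2}B$ (the *lower pseudo-Hölder property*).

As is well known, local minimal points of a convex set $A$ are minimal:
$$\operatorname{Min}(A\cap V)\cap\operatorname{int}V\subset\operatorname{Min}A.\tag{1}$$
Indeed, if $\eta\in A\cap\operatorname{int}V$ and $\eta-k\in A$ with $k\in\mathcal K\setminus\{0\}$, then $\eta-\lambda k\in A\cap V$ for small $\lambda>0$.

## 2. Containment rates and distance functions

For $k\in Y$ put
$$\operatorname{cont}(k)=d(k,Y\setminus\mathcal K).$$
This function is 1-Lipschitz and vanishes outside $\operatorname{int}\mathcal K$. On $\mathcal K$ it equals $\sup\{r\ge0\mid k+rB\subset\mathcal K\}$, which is Bednarczuk's cone containment function.

Let $C\subset Y$ with $\operatorname{Min}C\neq\emptyset$. The *rates of containment* of a point $y\in Y$ and of the set $C$ are
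$$\mu_C(y)=\sup_{\eta\in\operatorname{Min}C}\operatorname{cont}(y-\eta),\qquad
\delta_C(\varepsilon)=\inf\{\mu_C(x)\mid x\in C,\ d(x,\operatorname{Min}C)\ge\varepsilon\},$$
with $\inf\emptyset=+\infty$.

Bednarczuk (2002a) takes the supremum only over $\eta\in\operatorname{Min}C\cap(y-\mathcal K)$. The terms we have added are zero. Under either convention, $\delta_C(\varepsilon)>0$ requires every $x$ in the infimum to lie in $\operatorname{Min}C+\mathcal K$ (see Remark 2.2 there). Hence positive lower bounds on $\delta_C$ mean the same in both papers.

Taking suprema in $\operatorname{cont}(x-\eta)\le\operatorname{cont}(y-\eta)+\|x-y\|$ gives
$$\mu_C(x)\le\mu_C(y)+\|x-y\|\qquad\text{for all }x,y\in Y.\tag{2}$$

## 3. Hölder calmness of minimal points under a containment condition

**Theorem 3.1** *Let $\Gamma(u_0)$ be convex, and let (H1) and (H2) hold for a neighbourhood $V$ of $y_0\in M(u_0)$. Put $C=\Gamma(u_0)\cap V$ and suppose that, for some $c,p,\varepsilon_0>0$,*

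**(A1)** $\quad\delta_C(\varepsilon)\ge c\,\varepsilon^p\quad$ *for $0<\varepsilon<\varepsilon_0$.*

*Set*
$$L=L_1+\Big(\frac{L_1+L_2}{c}\Big)^{1/p},\qquad q=\min\Big\{q_1,\frac{\min\{q_1,q_2\}}{p}\Big\},\qquad r(u)=L\|u-u_0\|^q.$$
*Then, for all $u$ near $u_0$,*
$$\{y\in M(u)\mid y+r(u)B\subset V\}\subset M(u_0)+r(u)B.\tag{3}$$
*In particular, $M$ is Hölder calm at $(u_0,y_0)$ with order $q$ and constant $L$: whenever $W+\rho B\subset V$ for some $\rho>0$, we have*
$$M(u)\cap W\subset M(u_0)+L\|u-u_0\|^qB\qquad\text{for all $u$ near $u_0$.}\tag{4}$$

*Proof.* Write $E=\operatorname{Min}C$, so that $y_0\in E$. The case $u=u_0$ is trivial. For $u\ne u_0$ put
$$a=L_1\|u-u_0\|^{q_1},\qquad b=L_2\|u-u_0\|^{q_2},\qquad\varepsilon=\Big(\frac{a+b}{c}\Big)^{1/p}.$$
Take $u$ so close to $u_0$ that (H1) and (H2) apply, $\varepsilon<\varepsilon_0$ and $\|u-u_0\|\le1$. Then $a+\varepsilon\le r(u)$. Let $y\in M(u)$ with $y+r(u)B\subset V$.

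By (H2), each $\eta\in E$ is within distance $b$ of some $z\in\Gamma(u)$. Minimality of $y$ gives $\operatorname{cont}(y-z)=0$, so $\operatorname{cont}(y-\eta)\le b$. Thus $\mu_C(y)\le b$.

By (H1), there is $x\in\Gamma(u_0)$ with $\|x-y\|<a$. Then $x\in C$, and by (2) and (A1),
$$\mu_C(x)<a+b=c\,\varepsilon^p\le\delta_C(\varepsilon).$$
The definition of $\delta_C$ forces $d(x,E)<\varepsilon$. Hence some $\eta\in E$ satisfies $\|y-\eta\|<a+\varepsilon\le r(u)$. This $\eta$ lies in $\operatorname{int}V$, so $\eta\in M(u_0)$ by (1). This proves (3), and (4) follows as soon as $r(u)\le\rho$. ∎

The original theorem also assumes either that $E$ is weakly compact, or that $E$ is weakly closed and $\mathcal K$-lower bounded while $\mathcal K$ has a weakly compact base. Neither assumption is needed. Convexity enters only through (1), so, as in the original, it can be omitted when $V=Y$.

## 4. Hölder calmness of minimal points under a weak containment condition

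Let $\mathcal K^*=\{f\in Y^*\mid f\ge0\text{ on }\mathcal K\}$ have an equicontinuous base $\Theta^*$. Thus every nonzero element of $\mathcal K^*$ has a positive multiple in $\Theta^*$, and
$$N=\sup\{\|\theta\|\mid\theta\in\Theta^*\}<\infty.$$
Following Bednarczuk (2002a), put $\operatorname{dcont}(k)=\inf_{\theta\in\Theta^*}\theta(k)$ for $k\in\mathcal K$. The *rates of weak containment* are
$$\nu_C(y)=\sup\{\operatorname{dcont}(y-\eta)\mid\eta\in\operatorname{Min}C\cap(y-\mathcal K)\},$$
$$d_C(\varepsilon)=\inf\{\nu_C(x)\mid x\in C,\ d(x,\operatorname{Min}C)\ge\varepsilon\},$$
where an empty supremum is read as $0$.

**Proposition 4.1** *For every $\varepsilon>0$ we have $d_C(\varepsilon)\le N\delta_C(\varepsilon)$.*

*Proof.* Let $k\in\mathcal K$ and $w\notin\mathcal K$. Separating $w$ from $\mathcal K$ gives $\theta\in\Theta^*$ with $\theta(w)<0$. Therefore
$$\operatorname{dcont}(k)\le\theta(k)\le\theta(k-w)\le N\|k-w\|.$$
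The infimum over $w$ gives $\operatorname{dcont}(k)\le N\operatorname{cont}(k)$. Hence $\nu_C\le N\mu_C$, and the claim follows. ∎

**Theorem 4.1** *Let $\Theta^*$ and $N$ be as above. In the hypotheses of Theorem 3.1, replace (A1) by $d_C(\varepsilon)\ge c\,\varepsilon^p$ for $0<\varepsilon<\varepsilon_0$. Then (3) and (4) hold with the same $q$ and with*
$$L=L_1+\Big(N\,\frac{L_1+L_2}{c}\Big)^{1/p}.$$

*Proof.* By Proposition 4.1, (A1) holds with $c/N$ in place of $c$. ∎

Theorem 5.1 of Bednarczuk (2002a) assumes in addition that $E$ is weakly compact. Its constant has $2$ in place of $N$, under the normalization $N\le1$ made in its proof, so our constant is smaller. The normalization matters, because rescaling $\Theta^*$ rescales $c$ without changing $M$.

## 5. The neighbourhood in the estimate

We retain the notation $C=\Gamma(u_0)\cap V$ and $E=\operatorname{Min}C$. In the following two cases no boundary layer has to be removed. By Proposition 4.1, the same is true in Theorem 4.1.

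**Proposition 5.1** *Under the hypotheses of Theorem 3.1, let $V$ be open. Then (4) holds with $W=V$ in each of the following cases:*

(i) *(H1) holds with $C$ in place of $\Gamma(u_0)$;*

(ii) *$E$ is norm compact, for instance when $E$ is weakly compact and $\dim Y<\infty$.*

*Proof.* Now $E\subset M(u_0)$ by (1). In the proof of Theorem 3.1, the condition $y+r(u)B\subset V$ is therefore needed only for the implication
$$\mu_C(x)<c\,\varepsilon^p\ \Longrightarrow\ d(x,E)<\varepsilon.\tag{5}$$
In case (i) we can choose $x\in C$, and (5) holds. In case (ii) we show that, for all sufficiently small $\varepsilon$, (5) holds for every $x\in\Gamma(u_0)$.

Since $E$ is compact, $E+\mathcal K$ is closed, and (A1) gives $C\subset E+\mathcal K$. Let $w$ be the point of $[y_0,x]\cap(E+\mathcal K)$ nearest to $x$, and choose $\eta\in E$ with $w\in\eta+\mathcal K$. For small $\tau>0$ we have $(1-\tau)\eta+\tau x\in C$, so $(1-\tau)w+\tau x\in E+\mathcal K$. The choice of $w$ forces $w=x$. Thus $x\in\eta+\mathcal K$.

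By compactness, $E+2\varepsilon B\subset V$ for all sufficiently small $\varepsilon<\varepsilon_0$. If $d(x,E)\ge\varepsilon$, pick $x'\in[\eta,x]$ with $d(x',E)=\varepsilon$. Then $x'\in C$ and $x-x'\in\mathcal K$. Adding an element of $\mathcal K$ does not decrease $\operatorname{cont}$, so $\mu_C(x)\ge\mu_C(x')\ge c\,\varepsilon^p$. This proves (5). ∎

The original proof tacitly uses (i) when it replaces $\Gamma(u_0)$ by $\Gamma(u_0)\cap V$ after its formula $(*)$. The next example satisfies all hypotheses of Theorems 3.1 and 5.1 of Bednarczuk (2002a), with $V$ open. Nevertheless, (4) fails for $W=V$, whatever the order and the constant.

**Example 5.1** Let $Q$ be the closed unit ball of $(\ell^2,|\cdot|)$, and let $(e_n)$ be the standard basis. Define the self-adjoint operator $T$ by $Te_n=(1-1/n)e_n$, so that $|Th|<|h|$ for $h\ne0$. Let $Y=\mathbb R\times\ell^2$ with the norm $\|(s,h)\|=|s|+|h|$, and put
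$$\mathcal K=\{(s,h)\mid s\ge|h|\}.$$
The set $\{1\}\times Q$ is a weakly compact base of $\mathcal K$. It is also a base $\Theta^*$ of $\mathcal K^*$, with $N=1$ and $\operatorname{dcont}(s,h)=s-|h|$. Define
$$A=\{(s,v+sTw)\mid s\ge0,\ v,w\in Q\},\qquad\omega(h)=1-\frac{|Th|}{\max\{1,|h|\}}\in(0,1],$$
$$V=\{(s,h)\mid s<\omega(h)\}\cup\{(s,h)\mid|h|>1+s\}.$$

The set $A$ is convex and $V$ is open. Every point of $A+\mathcal K$ satisfies $|h|\le1+s$, so
$$C=A\cap V=\{(s,h)\in A\mid s<\omega(h)\}.$$
The set $E=\{0\}\times Q$ lies in $C$, its points are minimal in $A$, and $A\subset E+\mathcal K$. Hence $\operatorname{Min}A=\operatorname{Min}C=E$. This set is weakly compact.

To check the growth conditions, let $x=(s,h)\in C$ with $h=v+sTw$. Then
$$|h|^2=\langle h,v\rangle+s\langle Th,w\rangle\le|h|+s|Th|,$$
and therefore $d(h,Q)=\max\{|h|-1,0\}\le s(1-\omega(h))$. Using the point of $E$ nearest to $x$, we obtain
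$$\nu_C(x)\ge s-d(h,Q)\ge s\,\omega(h)\ge s^2,\qquad d(x,E)=s+d(h,Q)\le2s.$$
Thus $\delta_C(\varepsilon)\ge d_C(\varepsilon)\ge\varepsilon^2/4$ for all $\varepsilon>0$.

Finally, let $U=\mathbb R$, $u_0=0$, $y_0=0$ and $\Gamma(0)=A$. For $u\ne0$ choose an integer $n>2/|u|$ and put
$$y_u=\big(1,(2+1/n)e_n\big),\qquad\Gamma(u)=A\cup\{y_u\}.$$
The distance from $y_u$ to $(1,e_n+Te_n)\in A$ is $2/n<|u|$. So (H1) and (H2) hold with $L_1=L_2=q_1=q_2=1$.

Since $y_u$ satisfies $|h|>1+s$, it belongs to $V$ and not to $A+\mathcal K$. Consequently $y_u\in M(u)\cap V$, while $d(y_u,M(0))>2$ for every $u\ne0$.
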